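# Matrix Completion Beyond Bounded Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *truncated matrix completion*, where an entry of a low-rank $n\times n$ matrix can be observed only if its value lies in an unknown set $S$. Reweighting arguments fail here, because a constant fraction of the entries can never be seen. For the best-studied case $S=(0,\infty)$, Liu, Wang, Huang, Qu and Balzano (ICML, 2024) proved uniqueness and local convexity at logarithmic rank when all positive entries are seen. They did not obtain a provably convergent algorithm.

We give such an algorithm for independent Gaussian factors of any rank $2\le r\le n^{c}$ and any measurable $S$ of constant probability. It runs in polynomial time, uses $n\cdot\mathrm{poly}(r,\log n)$ entries, and recovers the matrix exactly outside an arbitrarily small constant fraction of the rows and columns. For $S=(0,\infty)$ it recovers the whole matrix.

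Our main tool is a transfer inequality for matrices with log-concave factors. An adversary who sees the matrix may delete, say, 99% of a random sample of entries. If the remaining entries form an expander, the error on them controls the error everywhere. At fixed rank, this also gives noise-stable completion in polynomial time against every such adversary. The proof builds on the anti-concentration approach to transfer learning of Kalavasis, Zadik and Zampetakis.

## 1. Introduction

Matrix completion asks for a low-rank matrix $M$ given some of its entries. The classical theory assumes that the observed positions are random and independent of $M$ [CR09, KMO10]. In many applications, the value of an entry decides whether it is seen: users rate the films they like, and sensors report only within their range. The basic model of this effect is *truncation*, in which $M_{ij}$ is observable only if $M_{ij}\in S$.

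This is a problem of distribution shift. Let $P$ be the distribution of an observed position, and let $Q$ be uniform over all positions. For any estimate $X$, a change of measure gives

$$\mathbb E_Q (X_{ij}-M_{ij})^2\le \Big\|\frac{dQ}{dP}\Big\|_\infty\,\mathbb E_P (X_{ij}-M_{ij})^2 .\tag{1.1}$$

Inverse propensity weighting rests on this bound [MC19], but under truncation the ratio is infinite. For worst-case matrices the obstacle is real. Chatterjee [Cha20] proved that dense patterns allow stable recovery of all bounded low-rank matrices if and only if their limit is nonzero almost everywhere. Completion from an adversarial pattern is also computationally hard, under a conjecture on graph colouring, even at constant rank with 90% of the entries revealed [HMRW14].

Experiments nevertheless suggest that typical matrices can be recovered from truncated entries [NTTB22, LWH+24]. Liu et al. [LWH+24] ask for a theory that matches these observations, and point to general ranges of observable values as the next step. This leads to the question:

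<p align="center"><em>Can a low-rank matrix be completed efficiently from few entries when its own values decide which entries are seen?</em></p>

Our starting point is a result of Kalavasis, Zadik and Zampetakis [KZZ24, Corollary 2.4]. If $Q$ is log-concave and $f$ is a polynomial of degree $d$, then

$$\mathbb E_Q|f|\le (Cd)^d\,\Big\|\frac{dP}{dQ}\Big\|_\infty^d\,\mathbb E_P|f|.\tag{1.2}$$

This inverse ratio stays bounded under truncation. They list matrix completion among the settings where (1.1) fails, but do not study it.

### 1.1 Summary of Contributions

Throughout, $M=UV^\top$ has rank $r$, and a set $G$ contains each position independently with probability $p$. We observe $M$ on a *mask* $\Omega\subseteq G$, which may depend on $M$ and $G$.

**Truncated Matrix Completion.** We first answer the question for Gaussian factors.

**Informal Theorem 1** (See Theorem 4.2). *Let $U,V$ be standard Gaussian, let $r\ge2$, and let $\Omega=\{(i,j)\in G: M_{ij}\in S\}$ for an unknown set $S$ of constant probability. If $pn\ge\mathrm{poly}(r,\log n)$, a polynomial-time algorithm recovers $M$ exactly on a submatrix with 99% of the rows and columns. If every row and column keeps a constant fraction of its sampled entries, it recovers all of $M$.*

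**Transferability of Low-Rank Matrices.** Behind this theorem is an inequality that assumes nothing about how the mask was chosen. View $\Omega$ as a bipartite graph, and call it $\alpha$-connected if its edge expansion is at least $\alpha pn$.

**Informal Theorem 2** (See Theorems 2.4 and 3.1). *Let the rows of $U,V$ come from well-conditioned log-concave distributions, and let $pn\ge\mathrm{poly}(r,1/\alpha,\log n)$. With high probability, for all $\alpha$-connected masks and all regular rank-$r$ matrices $X$,*

$$\mathbb E_Q (X_{ij}-M_{ij})^2\le \mathrm{poly}(r/\alpha)\cdot\mathbb E_P (X_{ij}-M_{ij})^2 .$$

*Here $P$ is uniform on $\Omega$, and $Q$ is uniform on the submatrix that $\Omega$ spans. This submatrix can be recovered, stably under arbitrary noise, in time $e^{\mathrm{poly}(r/\alpha)}\,\mathrm{poly}(n)$.*

We highlight three points.

1. **The expansion may be small.** Any constant $\alpha>0$ is allowed, so the mask may miss almost all of the sample, including large rectangles.
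2. **Every mask is covered.** Up to a few entries, any mask splits into well-connected blocks, and each block can be completed (Corollary 4.1).
3. **The two running times differ.** For truncation of Gaussian matrices, the time is polynomial in the rank. For adversarial masks, only the sample size and the transfer coefficient are.

**Techniques.** If $V$ were known, (1.2) would recover each row of $U$. But a competing factorization $BW^\top$ assigns a free vector to every row and column, so its error is not a polynomial in the latent vectors. We restore the polynomial structure by moving a latent row $u$ along a line. A column that is fitted at two separated points of the line is fitted along all of it. Anti-concentration leaves only a short list of such fits, and shows that almost every row uses just one of them. Expansion then forces almost all rows to use the same one.

### 1.2 Motivating Example: Two Masks with the Same Density Ratio

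Take $p=1$ and Gaussian factors of rank two. The first mask consists of two diagonal blocks of side $n/2$. The second is $\{M_{ij}>0\}$, which becomes a circular band once rows and columns are sorted by angle. Both have $\|dQ/dP\|_\infty=\infty$ and $\|dP/dQ\|_\infty\approx2$.

For the first mask, double the row factors of one block and halve its column factors. Every observed entry is preserved and every other entry changes. The second mask determines $M$ stably, by our results. So a bounded inverse ratio is not enough for matrices, and connectivity is the missing condition.

### 1.3 Related Work

**Value-Dependent Masks.** Bhattacharya and Chatterjee [BC22] prove consistency when the observation probability is a smooth, nonvanishing function of the value. Agarwal et al. [ADSS23] allow general dependence but need fully observed submatrices. Mazumdar and Rawat [MR18] analyse a likelihood estimator for a ReLU model with random biases.

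The closest work is [LWH+24]. For $M=UU^\top$ with Gaussian $U$, $r\le\frac12\log n$ and all positive entries observed, it proves uniqueness and local geodesic strong convexity. It also treats thresholds and noise under further assumptions. Its initialization is supported by experiments only. We work with independent row and column factors. To our knowledge, no earlier algorithm provably handles truncation from nearly linearly many entries, or at polynomially large rank.

**Deterministic and Semi-Random Masks.** The exact guarantees of [BJ14, CJSC13] require the normalized second singular value of the mask, or the adversarially erased fraction, to be $O(1/r)$. Weighted guarantees [FNP+21] measure error in a norm adapted to the mask. Semi-random adversaries [CG18] only add entries. Connectivity governs stable recovery at rank one [CD21, CXY24].

**Rigidity.** A generic matrix is determined by any sufficiently connected pattern [GJJV25]; see also [SC10]. This gives uniqueness even for value-dependent masks, but no stability bound or efficient algorithm.

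**Borrowed Tools.** The use of anti-concentration [CW01] for truncated data goes back to [DGTZ18]. Our short-list argument is in the spirit of low-degree testing at small agreement [RS97, AS03]. The algorithm adapts subspace enumeration [ABS10] and the local-to-global correlation argument of [BRS11]. Controlling second-order terms by expander mixing follows [KMO10].

### 1.4 Overview

Section 2 states the transfer inequality and Section 3 the algorithmic result. Section 4 gives the applications. Sections 5 and 6 prove the two main theorems, and Appendix A contains the proofs for the applications.

## 2. Transfer Learning for Low-Rank Matrices

### 2.1 Notation & Definitions

**Definition 2.1** (Model). Let $\mu,\nu$ be log-concave distributions on $\mathbb R^r$. Assume that each has second moment matrix $\preceq \mathrm{Id}$ and covariance $\succeq \mathrm{Id}/\kappa$. The rows $u_1,\dots,u_n\sim\mu$ of $U$, the rows $v_1,\dots,v_n\sim\nu$ of $V$, and the sample $G$ are independent. We set $M=UV^\top$.

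**Definition 2.2** (Connected Masks). Let $\Omega\subseteq G$ be nonempty, and let $I,J$ be the sets of rows and columns that it meets. We call $I\times J$ its *block*. For $\alpha\in(0,1]$, the mask is *$\alpha$-connected* if every $T\subseteq I\sqcup J$ with $|T|\le(|I|+|J|)/2$ has at least $\alpha pn|T|$ edges of $\Omega$ leaving it.

Put $\Lambda=C_0r\kappa/\alpha$, where $C_0$ is a large absolute constant. For a matrix $H$ on the block and a factor $A$ with rows $a_j\in\mathbb R^r$, write

$$\|H\|_{I\times J}^2=\frac1{n^2}\sum_{I\times J}H_{ij}^2,\qquad \|H\|_\Omega^2=\frac1{pn^2}\sum_{\Omega}H_{ij}^2,\qquad \langle A\rangle^2=\frac1n\sum_j|a_j|^2 .$$

The *distance* between pairs $(B,W)$ and $(B',W')$ is $\langle B-B'\rangle+\langle W-W'\rangle$.

**Definition 2.3** (Regular Matrices).

- A factor $W$ is *bounded* if $\max_j|w_j|\le\Lambda\log n$ and $\frac1n\sum_j|w_j|^4\le\Lambda^4$. A pair is bounded if both factors are.
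- A factor $W$ is *$t_0$-spread* if, for every unit vector $c$ and every $t\ge t_0$, at most $\Lambda tn$ of its rows satisfy $|c\cdot w_j|\le t$.
- A matrix is *$t_0$-regular* if it equals $BW^\top$ for a bounded pair in which $W$ is $t_0$-spread.

### 2.2 Main Inequality

**Theorem 2.4** (Transferability of Low-Rank Matrices). *There are absolute constants $C_1,C_2$ such that the following holds with probability at least $1-1/n$, provided that $pn\ge(\Lambda\log n)^{C_2}$. For every $\alpha$-connected $\Omega\subseteq G$, the restriction of $M$ to its block is $\Lambda^{-C_1}$-regular, and every $\Lambda^{-C_1}$-regular $X$ on the block satisfies*

$$\|X-M\|_{I\times J}\le\Lambda^{C_1+3}\,\|X-M\|_\Omega .$$

Both $\Omega$ and $X$ may be chosen after seeing $U$, $V$ and $G$. Some condition on $X$ is necessary, since a low-rank matrix can have an arbitrarily large entry at one unobserved position. The proof is in Section 5.

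## 3. Efficient Completion from Connected Masks

We count arithmetic operations on real numbers. By *exact* recovery we mean recovery to any accuracy $\xi$ in time polynomial in $\log(1/\xi)$.

**Theorem 3.1** (Completion against Adversarial Masks). *Under the hypothesis of Theorem 2.4, the following holds with probability at least $1-1/n$. Given $p,r,\kappa,\alpha,\xi$, any $\alpha$-connected $\Omega\subseteq G$, and any values $(Y_{ij})_{(i,j)\in\Omega}$, a deterministic algorithm returns $\widehat X$ with*

$$\|\widehat X-M\|_{I\times J}\le\Lambda^{O(1)}\,\|Y-M\|_\Omega+\xi$$

*in time $\exp(\Lambda^{O(1)})\cdot\mathrm{poly}(n,\log(1/\xi))$.*

The algorithm builds a list of starting points from the top singular vectors of the mask and of the data. It refines each one by a sequence of convex programs, and returns the regular iterate that fits the data best. The details are in Section 6.

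## 4. Applications

### 4.1 Arbitrary Masks

A cut with no observed entries makes the entries across it unidentifiable, as in Section 1.2. Sparse cuts turn out to be the only obstruction.

**Corollary 4.1** (Blockwise Completion). *Let $\gamma\in(0,1)$ and $\alpha=\gamma^4/10^5$. On the event of Theorem 3.1, given any $\Omega\subseteq G$, one can find in polynomial time vertex-disjoint $\alpha$-connected submasks that contain all but $\gamma pn^2$ entries of $\Omega$. Theorem 3.1 completes the block of each of them.*

### 4.2 Truncated Matrix Completion

**Theorem 4.2** (Completion under Unknown Truncation). *There is an absolute constant $C_3$ such that, for all $s,\delta\in(0,1/2]$, the following holds for some $C=C(s,\delta)$. Let $r\ge2$, let $\mu=\nu=\mathcal N(0,\mathrm{Id})$, and let $S\subseteq\mathbb R$ be measurable with $\Pr[M_{11}\in S]\ge s$. Suppose that $pn\ge C(r\log n)^{C_3}$, and that $M$ is observed on $\Omega=\{(i,j)\in G:M_{ij}\in S\}$.*

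*Then an algorithm that does not know $S$ runs in time $C\cdot\mathrm{poly}(n,\log(1/\xi))$ and, with probability at least $0.9$, returns $I,J,\widehat X$ with*

$$|I|,|J|\ge(1-\delta)n,\qquad\|\widehat X-M\|_{I\times J}\le\xi .$$

*If every row and column has at least $\delta pn$ observed entries, then $I=J=[n]$.*

**Remark 4.3.** For $S=(0,\infty)$, the last condition holds with high probability for $\delta=1/4$. In general some rows must be lost: for fixed $r$ and $S=[1,\infty)$, the rows with the shortest $u_i$ have no observable entries. The condition $r\ge2$ is also necessary, because at rank one the positive entries form two disconnected blocks.

## 5. Proofs for the Transfer Inequality

We use the degree-one case of the inequality behind (1.2).

**Proposition 5.1** ([CW01, Theorem 8]). *For a log-concave distribution and a nonzero affine function $f$, we have $\Pr[|f|\le t]\le Ct/(\mathbb Ef^2)^{1/2}$, where $C$ is an absolute constant.*

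In particular, a slab of half-width $t$ has mass at most $C\sqrt\kappa\,t$ under $\mu$ and $\nu$.

Put $R=\Lambda\log n$. Let $\varepsilon$ be a fixed power of $1/\Lambda$, such that $\varepsilon^{1/4}$ is much smaller than every other power of $1/\Lambda$ in Sections 5 and 6. The constant $C_2$ is chosen last. Once a mask is fixed, $U,V,M$ denote the restrictions to its block.

### 5.1 Transfer Within One Row

**Lemma 5.2.** *With probability at least $1-1/(2n)$, the following hold, also with rows and columns exchanged.*

1. *All degrees in $G$ are at most $2pn$, and $\|G-p\mathbf 1\mathbf 1^\top\|_{\rm op}\le\varepsilon R^{-8}pn$.*
2. *The factor $2V$ is bounded, and $\sum_{j:(i,j)\in G}|v_j|^2\le\Lambda^2pn$ for every $i$.*
3. *Every slab of half-width $t$ contains at most a $C\sqrt\kappa\,t+\varepsilon$ fraction of the $v_j$. The same holds within each set $\{v_j:(i,j)\in G\}$.*

*Proof.* Item 1 follows from the Chernoff and matrix Bernstein inequalities, which also give degrees at least $pn/2$. Log-concavity gives $\Pr[|v|>t\sqrt r]\le 2e^{-ct}$. So all norms are at most $R/2$ with high probability, and $\mathbb E|v|^4=O(r^2)$. Bernstein's inequality then gives Item 2. Slabs have VC dimension $O(r)$, so Item 3 follows from Proposition 5.1, the VC inequality and a union bound over $i$. ∎

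We work on this event from now on. By Item 3, $V$ is $\varepsilon$-spread. By Item 1, nonnegative vectors $x,y$ satisfy

$$\frac1{pn^2}\sum_{G}x_iy_j\le\frac{\|x\|_1\|y\|_1}{n^2}+\varepsilon R^{-8}\,\frac{\|x\|_2\|y\|_2}{n}.\tag{5.1}$$

Take $x_i=|b_i|^2$ and $y_j=|w_j|^2$. If all rows of $B$ and $W$ have norm at most $\varepsilon^{-1/4}R$, we get

$$\|BW^\top\|_\Omega\le\langle B\rangle\langle W\rangle+\varepsilon^{1/4}\sqrt{\langle B\rangle\langle W\rangle}.\tag{5.2}$$

**Lemma 5.3.** *If $\Omega$ is $\alpha$-connected, then $|I|,|J|\ge\alpha n/2$ and $\sigma_{\min}(V)\ge\Lambda^{-2}\sqrt n$. Moreover, $\sum_{j:(i,j)\in\Omega}v_jv_j^\top\succeq\Lambda^{-4}pn\,\mathrm{Id}$ for every $i\in I$, and*

$$\Lambda^{-2}\langle B\rangle\le\|BV^\top\|_\Omega\le\Lambda\langle B\rangle\quad\text{for all }B.\tag{5.3}$$

*The same holds with rows and columns exchanged.*

*Proof.* All degrees are at least $\alpha pn$. If, say, $|J|\le|I|$, then (5.1) gives $\alpha pn|I|\le p|I||J|+\varepsilon pn|I|$. So $|J|\ge\alpha n/2$.

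Let $t=\alpha/(8C\sqrt\kappa)$, and let $c$ be a unit vector. By Item 3, we have $|c\cdot v_j|>t$ for at least $\alpha n/4$ columns of $J$, and for at least $\alpha pn/2$ neighbours of each row. This gives the lower bounds. The upper bound follows from Item 2. ∎

### 5.2 Transfer Along Lines

We need two elementary facts.

**Lemma 5.4.** *Among $m\ge2/\beta$ events of probability at least $\beta$, some two intersect with probability at least $\beta^2/2$.*

*Proof.* Let $z\ge m\beta\ge2$ be the sum of the probabilities. By Cauchy–Schwarz, the intersection probabilities of ordered distinct pairs sum to at least $z^2-z\ge m^2\beta^2/2$. ∎

**Lemma 5.5.** *If a measurable set meets every line parallel to $e_k$ in length at most $h$, then its $\mu$-measure is at most $\Lambda h$.*

*Proof.* Let $f$ be the upper semicontinuous density of $\mu$, with maximum $f_*=f(x_0)$. Integrating $f(\frac{x+x_0}2)\ge\sqrt{f(x)f_*}$ gives $\int\sqrt{ff_*}\le2^r$. So the convex set $K=\{f\ge e^{-4r}f_*\}$ has measure at least $1-2^re^{-2r}>1/2$. By Proposition 5.1, its width in every direction is at least $\ell=c/\sqrt\kappa$. Hence $K-K$ contains the ball of radius $\ell$, and $K$ has a chord of length $\ell$ parallel to $e_k$, lying over some $y_0\in e_k^\perp$.

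For $y\in e_k^\perp$, let $g(y)$ and $m(y)$ be the maximum and the integral of $f$ on the line over $y$. Put $\theta=1/(r+1)$. Log-concavity between the maximizer over $y$ and the points of the chord gives

$$m((1-\theta)y+\theta y_0)\ge\theta\ell\, g(y)^{1-\theta}(e^{-4r}f_*)^\theta\ge e^{-4}\theta\ell\, g(y).$$

The left side integrates to $(1-\theta)^{-(r-1)}\le e$. Thus $\int g\le e^5(r+1)/\ell\le\Lambda$, and Fubini's theorem finishes the proof. ∎

The next lemma is the core of the argument. Its pairs $(a,w)$ stand for columns, and $a^{(k)}$ is the $k$-th coordinate of $a$.

**Lemma 5.6** (One Fit per Row). *Let $\eta\le\Lambda^{-2}$, $\zeta=\eta^{13}$ and $k\in[r]$. Let $\pi$ be a finitely supported distribution on pairs $(a,w)$ with $|a|,|w|\le1/\zeta$. Suppose that $\pi(|c\cdot w|\le\zeta^2)\le\zeta$ for every unit vector $c$. Define*

$$N(u,b)=\{(a,w):|u\cdot a+b\cdot w|\le\zeta^{20}\}.$$

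*There are vectors $c_1,\dots,c_L$, with $L\le4/\eta^2$ and $|c_l|\le2\zeta^{-3}$, that have the following property. Let $P_l$ be the set of pairs for which $l$ is the first index with $|a^{(k)}-c_l\cdot w|\le\zeta^5$, and let $P_0$ be the set of remaining pairs. With probability at least $1-\eta$ over $u\sim\mu$, every $b$ satisfies:*

1. *$\pi(N(u,b)\cap P_0)<\eta$;*
2. *if $l,l'\ge1$ and $N(u,b)$ has mass at least $\eta^3$ in each of $P_l$ and $P_{l'}$, then $|c_l-c_{l'}|\le4\zeta^3$.*

*Proof.* The hypothesis on $\pi$ gives a transfer property:

$$\text{if }|c\cdot w|\le h\text{ on a set of mass greater than }\zeta,\text{ then }|c|\le h/\zeta^2.\tag{5.4}$$

Call $c$ *rich* if the slab $\{|a^{(k)}-c\cdot w|\le2\zeta^{10}\}$ has mass at least $\eta^2/2$. By (5.4), a rich vector has norm at most $2\zeta^{-3}$. Also by (5.4), two rich vectors whose slabs share mass $\eta^4/8$ are within $4\zeta^8$ of each other.

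Let $c_1,\dots,c_L$ be a maximal $\zeta^7$-separated family of rich vectors. Lemma 5.4 gives $L\le4/\eta^2$. On the support of $\pi$, the slab of any rich vector avoids $P_0$, since $2\zeta^{10}+\zeta^7/\zeta\le\zeta^5$.

Now fix a line $u_t=y+te_k$. If $|t-t'|\ge\zeta^{10}$, subtracting the two defining inequalities gives

$$|a^{(k)}-c\cdot w|\le2\zeta^{10}\ \text{ on }N(u_t,b)\cap N(u_{t'},b'),\qquad c=\frac{b'-b}{t-t'}.\tag{5.5}$$

Suppose that Item 1 fails at $2/\eta$ or more values of $t$ that are pairwise $\zeta^{10}$-separated, each with its own $b$. By Lemma 5.4, two of the corresponding sets share mass $\eta^2/2$ inside $P_0$. The vector $c$ in (5.5) is then rich and its slab has positive mass in $P_0$, a contradiction.

Next fix $l,l'$ with $|c_l-c_{l'}|>4\zeta^3$, and suppose that Item 2 fails for this pair at $2/\eta^6$ or more separated values. Apply Lemma 5.4 to the sets $(N\cap P_l)\times(N\cap P_{l'})$ under $\pi\otimes\pi$. For some two values, the intersection in (5.5) has mass at least $\eta^{12}/2>\zeta$ in each of $P_l$ and $P_{l'}$. On its part in $P_l$ we have $|(c-c_l)\cdot w|\le2\zeta^5$, so (5.4) gives $|c-c_l|\le2\zeta^3$. The same holds for $l'$, a contradiction.

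So the failures on each line are covered by at most $2/\eta+2L^2/\eta^6\le\eta^{-11}$ intervals of length $2\zeta^{10}$. The failure set is semialgebraic, and Lemma 5.5 bounds its measure by $2\Lambda\eta^{-11}\zeta^{10}\le\eta$. ∎

### 5.3 From Lines to the Whole Block

**Proposition 5.7.** *Let $q=546$, and fix $\delta\le1/\Lambda$ with $\delta^q\ge\varepsilon$. Outside a further event of probability $1/(4n)$, the following holds for all $\alpha$-connected $\Omega$ and all factors $A,B,W$. Suppose that $\langle A\rangle,\langle B\rangle,\langle W\rangle\le1/\delta$, that $W$ is $\delta^q$-spread, and that*

$$\|UA^\top+BW^\top\|_\Omega\le\delta^q .$$

*Then there is $\Phi\in\mathbb R^{r\times r}$ with $|a_j-\Phi w_j|\le\delta$ for all but $\delta n$ columns $j\in J$.*

*Proof.* Put $\eta=\delta^2$ and $\zeta=\eta^{13}$, so that $\delta^q=\zeta^{21}$. Let $\Gamma$ be a $\zeta^{22}$-net of the ball of radius $1/\zeta$ in $\mathbb R^r$, with $0\in\Gamma$ and $|\Gamma|\le\zeta^{-24r}$. Let $m=\lceil\zeta^{-3}\rceil$.

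*Step 1: two union bounds.* Consider every $k$, and every uniform distribution $\pi$ on $m$ points of $\Gamma^2$ (with repetitions) that satisfies the hypothesis of Lemma 5.6. For each, fix the vectors given by that lemma, and call row $i$ *bad* if $u_i$ violates its conclusion. By Hoeffding's inequality, no choice has more than $2\eta n$ bad rows, except with probability $r|\Gamma|^{2m}e^{-2\eta^2n}$.

Now condition on $U$. Any sets $I,J$, vectors $\tilde a_j,\tilde w_j,\tilde b_i\in\Gamma$, and labelling of the vertices with at most $4/\eta^2+2$ labels define a set

$$F=\{(i,j)\in I\times J:\ (\tilde a_j,\tilde w_j)\in N(u_i,\tilde b_i),\ \ i\text{ and }j\text{ have different labels}\}.$$

There are $\exp(O(nr\log(1/\zeta)))$ such sets. If $|F|\le8\eta n^2$, then $|F\cap G|\le16\eta pn^2$ except with probability $e^{-8\eta pn^2/3}$. By our bound on $pn$, the two union bounds together fail with probability at most $1/(4n)$.

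*Step 2: rounding.* Fix $\Omega,A,B,W$. Call a vertex *heavy* if one of its vectors ($u_i,b_i$ for a row, $a_j,w_j$ for a column) is longer than $1/\zeta$. At most $4\zeta^2\delta^{-2}n\le\zeta n$ vertices are heavy. At heavy vertices, set $\tilde a_j,\tilde w_j,\tilde b_i$ to zero. Elsewhere, round to the nearest point of $\Gamma$.

Between non-heavy vertices, rounding changes $u_i\cdot a_j+b_i\cdot w_j$ by at most $3\zeta^{21}$. By Markov's inequality and the degree bound, $(\tilde a_j,\tilde w_j)\in N(u_i,\tilde b_i)$ for all but $(4\zeta^2+2\zeta)pn^2\le\eta pn^2$ entries of $\Omega$.

Intersections of at most $1+4/\eta^2$ slabs or complements of slabs in $\mathbb R^{2r}$ have VC dimension $O(r\eta^{-2}\log(1/\eta))$. By the VC theorem, some $m$ of the rounded columns have a uniform distribution $\pi$ that matches the distribution of all rounded columns to within $\zeta/2$ on every such set. For unit $c$, the fraction of $j\in J$ with $|c\cdot\tilde w_j|\le\zeta^2$ is at most $\frac2\alpha(2\Lambda+4\delta^{-2})\zeta^2\le\zeta/2$. So $\pi$ is one of the distributions of Step 1.

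*Step 3: labelling.* Fix $k$. Join $l,l'\ge1$ if $|c_l-c_{l'}|\le4\zeta^3$, and call the connected components *classes*. Label each column by the class of the cell $P_l$ that contains its rounded pair, or by $0$ if that cell is $P_0$.

For a row that is not bad, all cells $P_l$ with $l\ge1$ in which $N(u_i,\tilde b_i)$ has mass at least $\eta^3$ belong to one class. Label the row by that class. Give the label $*$ to bad rows and to rows with no such cell.

A row that is not bad contributes at most $(\eta+L\eta^3+(L+1)\zeta)n\le6\eta n$ pairs to $F$. So $|F|\le8\eta n^2$. By Steps 1 and 2, at most $17\eta pn^2$ entries of $\Omega$ join vertices with different labels.

*Step 4: expansion.* Apply $\alpha$-connectivity to each label carried by at most half of the vertices. These labels cover at most $34\eta n/\alpha<\alpha n/2$ vertices in total. All other vertices share a single label. By Lemma 5.3 they include both a row and a column, so this label is a class.

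Let $c$ be one of the vectors of this class. Every non-heavy column with this label satisfies

$$|a_j^{(k)}-c\cdot w_j|\le\zeta^5+4L\zeta^2+\zeta^{22}(1+2\zeta^{-3})\le\delta/\sqrt r .$$

Make $c$ the $k$-th row of $\Phi$. Over all $k$, at most $34r\eta n/\alpha+\zeta n\le\delta n$ columns are exceptional. ∎

### 5.4 The Proof of Theorem 2.4

We first prove the inequality near $M$. Put $\tau=\Lambda^{-40q}$ and $\rho=\tau\Lambda^{-4}$.

**Lemma 5.8.** *If $V^\top A=0$, then $\|UA^\top+BV^\top\|_\Omega\ge\tau(\langle A\rangle+\langle B\rangle)$.*

*Proof.* Let $H=UA^\top+BV^\top$. Suppose that $\langle A\rangle+\langle B\rangle=1$ and $\|H\|_\Omega<\tau$. By (5.3), $\Lambda^{-2}\langle B\rangle\le\tau+\Lambda\langle A\rangle$, so $\langle A\rangle\ge\Lambda^{-4}$.

Apply Proposition 5.7 with $W=V$ and $\delta=\Lambda^{-40}$. Set $A'=A-V\Phi^\top$ and $B'=B+U\Phi$. Then $H=UA'^\top+B'V^\top$, and orthogonality gives $\langle A'\rangle\ge\langle A\rangle$. By the fourth moment bound, the exceptional rows of $V$ have $\langle\cdot\rangle$-norm at most $\Lambda\delta^{1/4}$. Therefore

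$$\frac1n\sum_j|v_j||a'_j|\le\Lambda\delta^{1/4}\langle A'\rangle+\Lambda\delta\le2\Lambda^{-9}\langle A'\rangle .$$

Use (5.1) with $x_i=|u_i||b_i'|$ and $y_j=|v_j||a'_j|$. It bounds the cross term in $\|H\|_\Omega^2$ by $6\Lambda^{-8}\langle A'\rangle\langle B'\rangle$. With (5.3), we obtain

$$\|H\|_\Omega^2\ge\Lambda^{-4}(\langle A'\rangle^2+\langle B'\rangle^2)-6\Lambda^{-8}\langle A'\rangle\langle B'\rangle\ge\Lambda^{-12}/2>\tau^2,$$

a contradiction. ∎

**Lemma 5.9.** *Let $(B,W)$ be within distance $\rho$ of $(U,V)$, with row norms at most $\varepsilon^{-1/4}R/2$. Then $M$ has a bounded factorization at distance $d\le\frac4\tau\|BW^\top-M\|_\Omega$ from $(B,W)$. Moreover, $\|BW^\top-M\|_{I\times J}\le2\Lambda d$.*

*Proof.* Let $V\Theta$ be the orthogonal projection of $W$ onto the column space of $V$. By Lemma 5.3, $\|\Theta-\mathrm{Id}\|_{\rm op}\le\Lambda^2\rho\le1/2$. So $(U\Theta^{-\top},V\Theta)$ is a bounded factorization of $M$.

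Put $\Delta=B-U\Theta^{-\top}$ and $E=W-V\Theta$. Then $V^\top E=0$, the distance is $d=\langle\Delta\rangle+\langle E\rangle\le3\Lambda^3\rho$, and

$$BW^\top-M=U(E\Theta^{-1})^\top+(\Delta\Theta^\top)V^\top+\Delta E^\top .$$

Lemma 5.8 and (5.2) give $\|BW^\top-M\|_\Omega\ge\tau d/2-d^2-\varepsilon^{1/4}d\ge\tau d/4$. The same identity gives $\|BW^\top-M\|_{I\times J}\le\Lambda d+d^2$. ∎

*Proof of Theorem 2.4.* Let $\delta=(\rho\Lambda^{-14})^4$, and define $C_1$ by $t_0:=\delta^q=\Lambda^{-C_1}$. The matrix $M$ is $t_0$-regular by Lemma 5.2. Let $X=BW^\top$ be $t_0$-regular. If $\|X-M\|_\Omega>t_0$, the claim follows from $\|X-M\|_{I\times J}\le2\Lambda^2$.

Otherwise, apply Proposition 5.7 to $UV^\top-BW^\top$. It gives $\Phi$ with $|v_j-\Phi w_j|\le\delta$ for all but $\delta n$ columns.

We bound $\Phi$ and its inverse. Let $x$ be a unit vector. Since $|J|\ge\alpha n/2$, $V$ is bounded and $W$ is spread, some non-exceptional column has both $|v_j|\le\Lambda^2$ and $|x\cdot\Phi w_j|\ge\frac{\alpha}{8\Lambda}|\Phi^\top x|$. Hence $\|\Phi\|_{\rm op}\le\Lambda^4$. For $W'=W\Phi^\top$, the fourth moment bounds give

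$$\langle W'-V\rangle\le\delta+\delta^{1/4}(\Lambda^5+\Lambda)\le\rho\Lambda^{-8}.$$

Since $\sigma_{\min}(V)\ge\Lambda^{-2}\sqrt n$ and $\|W\|_{\rm op}\le\Lambda\sqrt n$, it follows that $\|\Phi^{-1}\|_{\rm op}\le\Lambda^4$.

Put $B'=B\Phi^{-1}$. Then $X=B'W'^\top$, and $(B'-U)V^\top=(X-M)-B'(W'-V)^\top$. By (5.2) and (5.3),

$$\langle B'-U\rangle\le\Lambda^2(t_0+\rho\Lambda^{-3}+\varepsilon^{1/4})\le\rho/2 .$$

So Lemma 5.9 applies to $(B',W')$, and gives $\|X-M\|_{I\times J}\le\frac{8\Lambda}\tau\|X-M\|_\Omega$. We used Proposition 5.7 for two values of $\delta$, so the total failure probability is at most $1/n$. ∎

## 6. Proofs for the Algorithm

We keep the event and notation of Section 5. Let $\sigma=\|Y-M\|_\Omega$, $\rho_0=t_0^2/3$ and $\beta=\rho_0\Lambda^{-11}$. Bounded factors form a convex set, and all convex programs below are solved by the ellipsoid method.

### 6.1 Finding a Starting Point

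**Lemma 6.1.** *Let $Z$ be supported on $G$, with entries in $[-1,1]$. If $\theta^2\ge4\varepsilon$, then at most $16/\theta^4$ singular values of $Z$ are at least $\theta pn$.*

*Proof.* Suppose there are $k\ge1$ of them. Let $x_i,y_j\in\mathbb R^k$ be the rows of the corresponding matrices of singular vectors; we omit zero rows. By Cauchy–Schwarz,

$$(k\theta pn)^2\le\Big(\sum_G|x_i\cdot y_j|\Big)^2\le\sum_G|x_i||y_j|\cdot\sum_G\frac{(x_i\cdot y_j)^2}{|x_i||y_j|}.$$

The first factor is at most $2pnk$. The terms of the second are the inner products of $x_i^{\otimes2}/|x_i|$ with $y_j^{\otimes2}/|y_j|$. By the spectral bound on $G$, the second factor is at most

$$p\sum_{i,j}|x_i\cdot y_j|+\varepsilon pnk\le pn(\sqrt k+\varepsilon k).$$

Hence $\theta^2\le2/\sqrt k+2\varepsilon$, which gives the claim. ∎

**Lemma 6.2.** *In time $\exp(\Lambda^{O(1)})\,\mathrm{poly}(n)$ one can compute a list of bounded pairs such that, if $\sigma\le\beta^2$, one of them is within distance $\rho_0$ of $(U,V)$.*

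*Proof.* Clip $Y$ to $[-\beta^{-2},\beta^{-2}]$ and set it to zero off $\Omega$, obtaining $\bar Y$. By (5.1), $\frac1{pn^2}\sum_GM_{ij}^4\le2\Lambda^8$. So $\|\bar Y-M\|_\Omega\le3\Lambda^4\beta^2$. Define

$$D_j=\frac1{pn}\sum_{i:(i,j)\in\Omega}u_iu_i^\top,\qquad h_j=\frac1{pn}\sum_{i:(i,j)\in\Omega}\bar Y_{ij}u_i .$$

Then $D_j\succeq\Lambda^{-4}\mathrm{Id}$. By Cauchy–Schwarz, the vectors $h_j-D_jv_j$ have $\langle\cdot\rangle$-norm at most $3\Lambda^5\beta^2$.

Each coordinate of $j\mapsto D_j$ or of $j\mapsto\beta^2h_j$ has the form $Z^\top x/(pn)$. Here $Z$ is the known matrix $\mathbf 1_\Omega$ or $\beta^2\bar Y$, and $\|x\|_2\le\Lambda^2\sqrt n$. Such a vector has norm at most $2\Lambda^2\sqrt n$. By Lemma 6.1 with $\theta=\beta^4$, it lies within $\beta^4\Lambda^2\sqrt n$ of a known subspace of dimension at most $16\beta^{-16}$.

Enumerate a net of this subspace for each of the $r^2+r$ coordinates. This gives $\exp(\Lambda^{O(1)})$ guesses $(\widehat D,\widehat h)$. For one of them, the errors have $\langle\cdot\rangle$-norms at most $\Lambda^3\beta^4$ and $\Lambda^3\beta^2$, respectively.

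Let $w_j$ minimize $|\widehat D_jw-\widehat h_j|$ over $|w|\le1/\beta$, to accuracy $\beta^2$. If $|v_j|\le1/\beta$, then

$$\Lambda^{-4}|w_j-v_j|\le2|D_jv_j-\widehat h_j|+4\beta^{-1}\|\widehat D_j-D_j\|_F+\beta^2 .$$

Otherwise $|w_j-v_j|\le2\beta|v_j|^2$. So the right guess has $\langle W-V\rangle\le\Lambda^{10}\beta^2+2\Lambda^2\beta\le\rho_0/2$. Projecting onto the bounded factors does not increase this error. Do the same for $U$, and list all pairs. ∎

### 6.2 The Proof of Theorem 3.1

*Refinement.* Put $\rho_t=2^{-t}\rho_0$. From each listed pair $(B_0,W_0)$, run $T$ steps. The pair $(B_{t+1},W_{t+1})$ minimizes

$$\|Y-(BW_t^\top+B_tW^\top-B_tW_t^\top)\|_\Omega$$

over bounded pairs $(B,W)$ within distance $\rho_t$ of $(B_t,W_t)$, to accuracy $\tau\rho_t/100$. Write $X_t=B_tW_t^\top$.

Consider a start within $\rho_0$ of $(U,V)$. All its iterates stay within $3\rho_0=t_0^2\le\rho$ of $(U,V)$. For a feasible pair, the linearization differs from $BW^\top$ by $(B-B_t)(W-W_t)^\top$. By (5.2), this has $\Omega$-norm at most $\tau\rho_t/100$.

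Suppose that some factorization of $M$ is feasible at step $t$, as is the case for $t=0$. Then

$$\|X_{t+1}-M\|_\Omega\le2\sigma+3\tau\rho_t/100 .$$

If $\sigma>\tau\rho_t/100$, this is at most $5\sigma$. Otherwise it is at most $\tau\rho_t/20$, and Lemma 5.9 gives a factorization of $M$ that is feasible at step $t+1$. So some iterate has $\|X_t-M\|_\Omega\le5\sigma+2^{-T}$.

*Testing.* Take a $(t_0^2/\Lambda)$-net of the unit sphere. Accept an iterate $(B,W)$ if, for every $c$ in the net and every $h=2^kt_0\le1$ with $k\ge0$, at most $\Lambda hn/2$ columns have $|c\cdot w_j|\le2h$ or $|w_j|>\Lambda/t_0$. Rounding a direction to the net, and a width up to the next $h$, shows that every accepted $W$ is $t_0$-spread.

All iterates from the good start are accepted. Indeed, at most $t_0^2n$ of their columns have $|w_j-v_j|>t_0$, and at most $t_0^4n$ have $|w_j|>\Lambda/t_0$. At most $(3C\sqrt\kappa\,h+\varepsilon)n$ columns have $|c\cdot v_j|\le3h$.

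*Output.* Return the accepted iterate $\widehat X$ that minimizes $\|\widehat X-Y\|_\Omega$, or zero if none is accepted. If $\sigma\le\beta^2$, then $\|\widehat X-M\|_\Omega\le7\sigma+2^{-T}$. Theorem 2.4 with $T=O(\log(\Lambda/\xi))$ then gives the claim. If $\sigma>\beta^2$, the claim follows from $\|\widehat X-M\|_{I\times J}\le2\Lambda^2$. ∎

## 7. Conclusion

For matrices with log-concave factors, connectivity of the mask can replace a bounded density ratio, even when the mask is chosen after seeing the matrix. For Gaussian factors, this gives polynomial-time completion under an arbitrary unknown truncation. We did not optimize the exponents, and they are large. Three questions remain.

1. Can the running time in Theorem 3.1 be made polynomial in $r$ and $1/\alpha$?
2. Do the results extend to the symmetric model $UU^\top$ of [LWH+24], where the independence between rows and columns is lost?
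3. Is there an analogous transfer inequality for low-rank tensors?

## References

- [ABS10] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.
- [ADSS23] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Causal matrix completion. COLT 2023.
- [AS03] S. Arora, M. Sudan. Improved low-degree testing and its applications. Combinatorica, 2003.
- [BC22] S. Bhattacharya, S. Chatterjee. Matrix completion with data-dependent missingness probabilities. IEEE Trans. Inf. Theory, 2022.
- [BJ14] S. Bhojanapalli, P. Jain. Universal matrix completion. ICML 2014.
- [BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
- [CD21] A. Cosse, L. Demanet. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. Found. Comput. Math., 2021.
- [CG18] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. COLT 2018.
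- [Cha20] S. Chatterjee. A deterministic theory of low rank matrix completion. IEEE Trans. Inf. Theory, 2020.
- [CJSC13] Y. Chen, A. Jalali, S. Sanghavi, C. Caramanis. Low-rank matrix recovery from errors and erasures. IEEE Trans. Inf. Theory, 2013.
- [CR09] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- [CXY24] Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
- [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.
- [FNP+21] S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. IEEE Trans. Inf. Theory, 2021.
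- [GJJV25] D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
- [HMRW14] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT 2014.
- [KMO10] R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. IEEE Trans. Inf. Theory, 2010.
- [KZZ24] A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963.
- [LWH+24] H. Liu, P. Wang, L. Huang, Q. Qu, L. Balzano. Symmetric matrix completion with ReLU sampling. ICML 2024.
- [MC19] W. Ma, G. H. Chen. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. NeurIPS 2019.
- [MR18] A. Mazumdar, A. S. Rawat. Representation learning and recovery in the ReLU model. arXiv:1803.04304.
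- [NTTB22] R. Naik, N. Trivedi, D. A. Tarzanagh, L. Balzano. Truncated matrix completion: an empirical study. EUSIPCO 2022.
- [RS97] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC 1997.
- [SC10] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. SIAM J. Matrix Anal. Appl., 2010.

## Appendix A. Deferred Proofs

### A.1 The Proof of Corollary 4.1

We use Cheeger's inequality. A graph with maximum degree $D$ and second smallest Laplacian eigenvalue $\lambda_2$ has edge expansion at least $\lambda_2/2$. A cut of expansion at most $\sqrt{2D\lambda_2}$ can be found in polynomial time.

Start with all $2n$ vertices in one part, and process each part as follows.

- If it has at most $\gamma n$ vertices, break it into single vertices.
- Otherwise, if its induced graph has $\lambda_2\ge2\alpha pn$, keep it. It is $\alpha$-connected.
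- Otherwise, split it along a cut of expansion at most $\sqrt{8\alpha}\,pn$.

A vertex is on the smaller side of at most $\log_2(4/\gamma)$ splits. So the splits lose at most $2\sqrt{8\alpha}\log_2(4/\gamma)\,pn^2\le\gamma pn^2/4$ entries. By (5.1), a part with $m\le\gamma n$ vertices contains at most $pm^2/4+\varepsilon pnm/2$ entries. So breaking up the small parts loses at most $(\gamma/2+\varepsilon)pn^2$ more. ∎

### A.2 The Proof of Theorem 4.2

In this section, positive constants $c$ and the constants in $O(\cdot)$ may depend on $s$ and $\delta$. We may assume that $\delta\le s/2$. The vectors $u,u',v$ are independent standard Gaussians, and $\hat u=u/|u|$.

**Lemma A.1.** *There is $c_0=c_0(s,\delta)\in(0,1)$ such that the following holds with probability at least $0.99$. Every partition of the $2n$ vertices into two sets of size at least $\delta n$ is crossed by at least $c_0pn^2$ entries of $\Omega$.*

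*Proof.* The variable $u\cdot v/\sqrt r$ has variance one. Its density is at most $\mathbb E[\sqrt r/|u|]=O(1)$, because $r\ge2$. So $S/\sqrt r$ has Lebesgue measure at least $c$ inside $[-\sqrt{2/s},\sqrt{2/s}]$.

Call $u,u'$ *linked* if the Gram matrix of $u/\sqrt r$ and $u'/\sqrt r$ has both eigenvalues in $[1/T,T]$. This matrix is almost surely nonsingular, and it tends to $\mathrm{Id}$ as $r\to\infty$. So some $T=T(\delta)$ makes a pair linked with probability at least $1-\delta^2/10^5$, for all $r\ge2$. For a linked pair, the density of $(u\cdot v,u'\cdot v)/\sqrt r$ is at least $c$ on $[-\sqrt{2/s},\sqrt{2/s}]^2$. Both products therefore lie in $S$ with probability at least some $2c_1>0$.

Let $\mathcal D=\{(i,j):M_{ij}\in S\}$. By Markov's, Hoeffding's and Chebyshev's inequalities, the following hold with probability at least $0.995$:

- at most $\delta^2n^2/32$ ordered pairs of distinct rows are unlinked, and likewise for columns;
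- each linked pair has at least $c_1n$ common neighbours in $\mathcal D$;
- $|\mathcal D|\ge sn^2/2$.

Fix a partition. If both sides have at least $\delta n/4$ rows, then at least $\delta^2n^2/32$ linked pairs are split. Each yields $c_1n$ paths of length two that contain a crossing edge, and each edge lies on at most $n$ of these paths. So at least $c_1\delta^2n^2/32$ edges of $\mathcal D$ cross. The same argument applies to columns.

In the remaining case, one side has all but $\delta n/4$ of the rows, and the other has all but $\delta n/4$ of the columns. Then at least $|\mathcal D|-\delta n^2/2\ge sn^2/4$ edges cross. A Chernoff bound and a union bound over the $4^n$ partitions pass from $\mathcal D$ to $\Omega=\mathcal D\cap G$. ∎

Let $k(y)=\mathrm{sign}(y)\mathbf 1_S(y)$. Let $K(u,v)$ be the kernel $k(u\cdot v)$, centred in each variable. We regard it as an operator on Gaussian $L^2$.

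**Lemma A.2.** *For $r\ge r_0(s)$, we can write $K(u,v)=\lambda\,\psi(u)\cdot\psi(v)+K'(u,v)$, where:*

1. *$\lambda\ge c/\sqrt r$ and $\|K'\|_{\rm op}=O(1/r)$;*
2. *$\psi(u)=f(|u|)u$ has orthonormal coordinates, and $K'$ annihilates them;*
3. *$|\psi(u)|=O(\sqrt r)$ always, and $f(|u|)\in[1/2,2]$ with probability at least $1-e^{-cr}$.*

*Proof.* Expand $k(tx)=\sum_l\gamma_l(t)h_l(x)$ in orthonormal Hermite polynomials, where $x\sim\mathcal N(0,1)$. Then $\sum_l\gamma_l(t)^2\le1$, and

$$k(u\cdot v)=\sum_l\gamma_l(|u|)\,h_l(\hat u\cdot v).$$

Differentiating the Gaussian density shows that $\gamma_1(t)$, $\gamma_2(t)$ and $\Pr[tx\in S]$ are $O(1)$-Lipschitz in $\log t$. Also, $\mathbb E\log^2(|u|/\sqrt r)=O(1/r)$. Hence $\Pr[\sqrt r\,x\in S]\ge s/2$, and the transfer inequality (1.2) gives

$$\gamma_*:=\gamma_1(\sqrt r)=\mathbb E\big[|x|\,\mathbf 1_S(\sqrt r\,x)\big]\ge c .$$

The operator $K$ is self-adjoint, commutes with orthogonal maps, and has Hilbert–Schmidt norm at most one. We bound it on three invariant subspaces, using $\mathbb E_v[h_l(\hat u\cdot v)h_{l'}(\hat u'\cdot v)]=\mathbf 1_{l=l'}(\hat u\cdot\hat u')^l$.

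*Even functions orthogonal to the radial functions.* These involve spherical harmonics of degree at least two. Each eigenvalue therefore has multiplicity at least $r^2/2$, and is $O(1/r)$.

*Radial functions.* Average the kernel over $\hat u$. The functions $\mathbb E_{\hat u}h_l(\hat u\cdot v)$ are orthogonal, with squared norms $\mathbb E(\hat u\cdot\hat u')^l$. These equal $0$ for odd $l$ and $1/r$ for $l=2$, and are at most $3/r^2$ for $l\ge4$. Centring removes the term $l=0$ and centres each $\gamma_l(|u|)$. So the squared Hilbert–Schmidt norm is at most $\mathrm{Var}(\gamma_2(|u|))/r+3/r^2=O(1/r^2)$.

*Odd functions.* Let $K_3$ be the sum of the odd terms with $l\ge3$. The kernel of $K_3K_3^*$ is bounded by $|\hat u\cdot\hat u'|^3$. So the fourth powers of the singular values of $K_3$ sum to at most $15/r^3$. Each has multiplicity at least $r$, which gives $\|K_3\|_{\rm op}\le2/r$. The term $l=1$ differs from $\gamma_*\,u\cdot v/\sqrt r$ by an operator of norm

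$$r^{-1/2}\,\big\|\gamma_1(|u|)-\gamma_*|u|/\sqrt r\big\|_{L^2}=O(1/r).$$

Thus $K$ is within $O(1/r)$ of $\gamma_*/\sqrt r$ times the projection onto linear functions. The span of its top $r$ eigenfunctions is invariant, and lies within $O(r^{-1/2})$ of the linear functions. Projecting the coordinate functions onto this span gives an equivariant map, which must have the form $f(|u|)u$. Normalize it to obtain $\psi$. By symmetry its coordinates share one eigenvalue $\lambda=\gamma_*/\sqrt r+O(1/r)$. This proves Items 1 and 2.

Finally, take the $\hat u$-component of $\lambda\psi(u)=\mathbb E_v[k(u\cdot v)\psi(v)]$. It gives $\lambda|\psi(u)|\le1$ and

$$\lambda f(|u|)\,|u|=\gamma_1(|u|)+O(r^{-1/2}).$$

So $f(|u|)\in[1/2,2]$ whenever $|u|/\sqrt r$ is within a small constant of $1$. This proves Item 3. ∎

*Proof of Theorem 4.2.*

*Step 1: finding the block.* Suppose first that all degrees are at least $\delta pn$. By (5.1), a vertex set $T$ with $|T|\le\delta n$ has at least $\delta pn|T|/4$ edges leaving it. Lemma A.1 handles larger sets. So $\Omega$ itself is $\min(\delta/4,c_0)$-connected.

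Otherwise, run the procedure of Appendix A.1 with $\gamma=c_0/2$. If no part had more than $(2-\delta)n$ vertices, some union of parts would contradict Lemma A.1.

In both cases we obtain an $\alpha$-connected mask with a block of the required size, where $\alpha=\alpha(s,\delta)$. If $r$ is below a threshold $r_0(s,\delta)$, Theorem 3.1 finishes the proof.

Assume now that $r\ge r_0$, so that $\Lambda\le r^2$. Call a quantity *negligible* if it is $O(r^{-D})$, where the absolute exponent $D$ can be made as large as we wish by increasing $C_3$ and $r_0$. Fixed roots, and fixed powers of $r$ as factors, preserve this property. We construct a start at negligible distance from $(U\Theta,V\Theta)$ for some orthogonal $\Theta$. The estimates below hold together with probability at least $0.95$.

*Step 2: directions.* Let $Z_{ij}=\mathrm{sign}(M_{ij})/p$ on all of $\Omega$, and $Z_{ij}=0$ elsewhere. Centre the rows and columns of $Z$. By the matrix Bernstein inequality and a second moment bound on the row and column means, $Z/n$ is at negligible operator distance from $(K(u_i,v_j))_{ij}/n$.

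Let $\Psi_U,\Psi_V$ have rows $\psi(u_i)/\sqrt n$ and $\psi(v_j)/\sqrt n$. Let $E=(K'(u_i,v_j))_{ij}/n$. Second moment computations show that

$$\Psi_U^\top\Psi_U-\mathrm{Id},\qquad\Psi_V^\top\Psi_V-\mathrm{Id},\qquad E\Psi_V,\qquad E^\top\Psi_U$$

are negligible. The kernel $K'$ is bounded by $b=O(\sqrt r)$. For $n$ independent copies of a vector of norm at most $b$ in a Hilbert space, the empirical second moment operator has expected Hilbert–Schmidt error at most $b^2/\sqrt n$. Applying this once in each variable gives $\|E\|_{\rm op}=O(1/r)\le\lambda/2$.

So, up to a negligible perturbation, $Z/n$ is the orthogonal direct sum of $\lambda\Psi_U\Psi_V^\top$ and a matrix of norm at most $\lambda/2$. Let $x_i,y_j$ be $\sqrt n$ times the rows of its matrices of top $r$ left and right singular vectors. By Wedin's theorem, they are at negligible $\langle\cdot\rangle$-distance from $\Theta^\top\psi(u_i)$ and $\Theta^\top\psi(v_j)$. The same orthogonal $\Theta$ serves both sides, because the top block is $\lambda$ times a partial isometry.

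*Step 3: lengths.* Set $a_i^*=-\log f(|u_i|)$ if $f(|u_i|)\in[1/2,2]$, and $a_i^*=0$ otherwise. Define $b_j^*$ likewise. Let $\ell_{ij}$ be $\log|M_{ij}/(x_i\cdot y_j)|$, clipped to $[-2,2]$.

Outside a negligible fraction of the vertices, $x_i\cdot y_j$ is within a negligible $\theta$ of $e^{-a_i^*-b_j^*}M_{ij}$. Since $M_{ij}$ has bounded density, $|M_{ij}|\ge\sqrt\theta$ on all but a negligible fraction of $G$. Hence

$$\frac1{pn^2}\sum|\ell_{ij}-a_i^*-b_j^*|$$

is negligible, where the sum runs over the mask from Step 1.

Minimize this objective over $a_i,b_j\in[-1,1]$ by linear programming. Put $g=a-a^*$ on rows and $g=b^*-b$ on columns. Then $\frac1{pn^2}\sum|g_i-g_j|$ is negligible. Let $m\in[-2,2]$ be a median of $g$. Applying $\alpha$-connectivity to the level sets of $g$ shows that $\frac1n\sum|g-m|$ is negligible.

The factors with rows $e^{a_i-m}x_i$ and $e^{b_j+m}y_j$ are therefore at negligible distance from $(U\Theta,V\Theta)$. Here the exceptional rows are controlled by the fourth moment bound and by $|\psi|=O(\sqrt r)$. Try all $m$ in a grid of size $r^{O(1)}$, and project onto the bounded factors. One of the resulting starts is within $\rho_0$ of $(U\Theta,V\Theta)$.

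*Step 4: refinement.* Run the refinement of Section 6.2 from each start, with $\sigma=0$. Its analysis is invariant under $\Theta$, so the good start reaches $\|X_T-M\|_\Omega\le2^{-T}$. Return the final iterate with the smallest error on the mask from Step 1.

We omit the test of Section 6.2, whose net is exponentially large in $r$. Instead, we keep only the starts that the projection in Step 3 moved by at most $\rho_0$. The good start is kept. Every iterate of a kept start has $\langle W-zV\Theta\rangle\le4\rho_0$ for some scalar $z\in[e^{-4},e^4]$. All but $2t_0^2n$ of its rows are then within $t_0$ of the rows of $zV\Theta$, so $W$ is $t_0$-spread by Item 3 of Lemma 5.2.

The output is therefore $t_0$-regular, and Theorem 2.4 with $T=O(\log(r/\xi))$ gives $\|\widehat X-M\|_{I\times J}\le\xi$. Every step takes polynomial time. ∎
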